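# Learning Curves of Spectral Algorithms in Large Dimensions from $L^2$ to $L^\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spectral algorithms with inner-product kernels on $\mathbb S^{d-1}$ when $n\asymp d^\gamma$. Lu, Lin, Xia and Huang found the order of the $L^2$ risk at each fixed polynomial regularization scale. We find the order of the $L^p$ risk simultaneously over the whole regularization path, interpolation included. For targets in the reproducing kernel Hilbert space, the result covers all $p\in[2,\infty]$, and $p$ may depend on $d$. For rougher targets it covers bounded $p$. Outside a critical window at integer $\gamma$, and for positive smoothness, the ratio of this risk to that of an explicit Gaussian sequence model tends to one. When the noise dominates, the constant in the uniform norm is the ground state energy of a spherical spin glass. As a consequence, we identify the range of $p$ in which kernel interpolation is consistent and the exact rate at which its uniform error diverges.

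## 1 Introduction

Kernel ridge regression (KRR), kernel gradient flow (KGF) and other spectral algorithms estimate a regression function $f_\star$ by filtering the spectrum of a kernel matrix. For inner-product kernels on the sphere and $n\asymp d^\gamma$, Lu, Lin, Xia and Huang [1, Theorem 3.1] determined the order of $\mathbb E_\epsilon\|\hat f_\lambda-f_\star\|_{L^2}^2$ at each scale $\lambda\asymp d^{-u}$. Their formula shows that prediction can remain accurate when the regularization is removed entirely.

The $L^2$ risk describes a typical test point. The $L^p$ norms with large $p$ describe rare test points, and the uniform norm describes the worst one. This leads to the question studied here:

> *What is the learning curve of a spectral algorithm when its error is measured in $L^p$, up to $p=\infty$?*

Norm inequalities do not answer it. They allow the squared norm of a degree-$k$ component to grow by the factor $\min\{p,d\}^k$ from $L^2$ to $L^p$. We show that the bias can attain this factor, whereas the noise grows by $\min\{p,d\}$ in all the relevant degrees $k\ge1$.

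Our contributions are the following.

- Theorem 3.1 gives matching upper and lower bounds for the $L^p$ risk, on one event for all $\lambda$ and $p$. It holds for every $\gamma>0$ and needs neither analytic filters nor a nondegenerate signal.
- Corollary 3.2 expresses these bounds in powers of $d$. Its case $p=2$ is the formula of [1].
- Theorem 3.3 shows that the $L^p$ risk equals $1+o_{\mathbb P}(1)$ times that of a sequence model. Corollary 3.4 evaluates the constants.
- Corollary 3.5 treats interpolation. If $\gamma=\ell+r$ with an integer $\ell\ge1$ and $0<r<1$, interpolation is consistent in $L^p$ exactly when $p\ll d^{\min\{r,1-r\}}$. Its squared uniform error has order $d^{\max\{r,1-r\}}$, with an explicit constant.

Section 2 describes the model and Section 3 states the results. The proofs are in the appendices.

### 1.1 Literature review

The closest work is [1], which builds on the kernel matrix estimates of [2] and on the analysis of interpolation in [3]. Exact $L^2$ asymptotics are known in several settings. For KRR they are given in [4] at integer $\gamma$, and with relative error in [5]. Additive approximations for KGF appear in [6]. Cheng [7] obtains deterministic equivalents for analytic filters when the features have independent sub-Gaussian coordinates or satisfy convex concentration. The bibliography of [7] also lists recent work on sequence-model equivalence for Lipschitz filters. We claim no priority for exact $L^2$ asymptotics or for dispensing with analyticity. The contribution here is the dependence on $p$.

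Uniform-norm errors of regularized kernel methods are studied in the classical setting in [8, 9]. Dong and Ma [10] exploit the small uniform norm of random spherical harmonics. Losses of robustness caused by interpolation are shown in other models in [11, 12], and [11] uses signed sums of tensor powers of the data, which also appear below. To our knowledge, neither the large-dimensional $L^p$ learning curve nor its constant at $p=\infty$ was known.

Three ideas in the proof are borrowed. High-degree harmonics act as an additional ridge [2, 6]. Large inner products can be separated from moderate ones, as in covariance estimation [13]. Gaussian interpolation and Lindeberg replacement give universality of spin glass free energies [14, 15], and we apply them to a smoothed $L^p$ norm.

### 1.2 Notations

We write $\|\cdot\|_p$ for the $L^p$ norm under the uniform probability measure on $\mathbb S^{d-1}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. Limits are taken as $d\to\infty$. Constants in $\lesssim$ and $\asymp$ do not depend on $d$, $\lambda$ or $p$. Throughout,
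$$q=\min\{p,d\},\qquad \ell=\lfloor\gamma\rfloor,\qquad m=\lceil\gamma\rceil-1 .$$
Thus $m<\gamma\le m+1$.

## 2 Problem setting on the sphere

We observe $y_i=f_\star(x_i)+\epsilon_i$ for $i\le n$. The design $X=(x_1,\dots,x_n)$ consists of independent uniform points on $\mathbb S^{d-1}$.

**Assumption 1.** We have $n\asymp d^\gamma$ for a fixed $\gamma>0$. The $\epsilon_i$ are i.i.d. and independent of $X$. Their law is fixed and sub-Gaussian, with mean zero and variance $\sigma^2>0$.

For $p=2$ the risk depends on the noise only through its conditional mean and covariance. In that case our results also hold under the noise assumption of [1].

### 2.1 Inner product kernels

**Assumption 2.** The kernel is $\mathscr K(x,x')=\Phi(\langle x,x'\rangle)$ for a fixed $\Phi(t)=\sum_ja_jt^j\in C^\infty([-1,1])$. The coefficients are nonnegative and summable, and $a_j>0$ for $j\le\ell+2$.

Let $Y_k(x)\in\mathbb R^{N_k}$ list an orthonormal basis of the spherical harmonics of degree $k$. Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. Then
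$$\mathscr K(x,x')=\sum_k\mu_k\langle Y_k(x),Y_k(x')\rangle,\qquad \langle Y_k(x),Y_k(x')\rangle=N_kP_k(\langle x,x'\rangle).$$
For each fixed $k$,
$$N_k\sim d^k/k!,\qquad \mu_kN_k\to a_k,\qquad \sup_{j\ge k}\mu_j\lesssim d^{-k}.\tag{1}$$
The last two statements follow from $\sum_k\mu_kN_k=\Phi(1)$, the monotonicity of $N_k$, and the bound $\mu_k\ge a_kk!/\prod_{j<k}(d+2j)$ of [1, Appendix J.5]. We write $\mathcal H$ for the reproducing kernel Hilbert space and $T$ for the integral operator.

### 2.2 The interpolation space

Let $f_k$ be the degree-$k$ component of $f_\star$. The target is deterministic and may depend on $d$.

**Assumption 3.** For fixed $s\ge0$ and $R>0$, we have $\|f_\star\|_{[\mathcal H]^s}^2:=\sum_k\mu_k^{-s}\|f_k\|_2^2\le R$, with $f_k=0$ whenever $\mu_k=0$.

If $s\ge1$, every $p\in[2,\infty]$ is called *admissible*. If $s<1$, the source ball is not uniformly bounded in $L^\infty$. We then fix any $p_0<\infty$ and call $p$ admissible if $2\le p\le p_0$ and $f_\star\in L^p$.

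### 2.3 Spectral algorithms

**Assumption 4.** The filters $\varphi_\lambda$, $\lambda\in\Lambda\subset(0,1]$, are locally Lipschitz on $(0,\Phi(1)]$. With $\psi_\lambda(z)=1-z\varphi_\lambda(z)$, there is a constant $L$ such that, almost everywhere,
$$L^{-1}\le(z+\lambda)\varphi_\lambda(z)\le L,\qquad (z+\lambda)^2|\varphi_\lambda'(z)|\le L,\qquad (z+\lambda)^2|\psi_\lambda'(z)|\le L\lambda .$$

Interpolation corresponds to $\varphi_0(z)=1/z$, which satisfies the same bounds. So does every analytic filter of [1] that satisfies conditions (C1) and (C2) there. Those conditions bound $|(z+\lambda)\varphi_\lambda|$ and $|(z+\lambda)\psi_\lambda|/\lambda$ on a complex domain, and Cauchy's estimate on discs of radius $(z+\lambda)/4$ bounds the derivatives. This covers KRR, KGF, iterated ridge and gradient descent.

With $A=n^{-1}(\mathscr K(x_i,x_j))_{i,j}$, the estimator and its conditional risk are
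$$\hat f_\lambda=n^{-1}\mathscr K(\cdot,X)\varphi_\lambda(A)y,\qquad \mathcal R_p(\lambda)=\mathbb E_\epsilon\|\hat f_\lambda-f_\star\|_p^2 .$$

### 2.4 The sequence model

Put $\kappa=\sum_{j>\ell}a_j$ and $\rho=\kappa/n$. Define
$$g_k=\mu_k\varphi_\lambda(\mu_k+\rho),\qquad b_\lambda=\sum_k(g_k-1)f_k,\qquad V_k=\frac{\sigma^2g_k^2N_k}{n}.$$
Suppose each harmonic coefficient of $f_\star$ is observed with independent $\mathcal N(0,\sigma^2/n)$ noise, and the observations of degree $k$ are multiplied by $g_k$. The risk of this estimator is
$$\mathcal R_p^{\rm seq}(\lambda)=\mathbb E\Big\|b_\lambda+\sum_k\sqrt{V_k}\,G_k\Big\|_p^2,\qquad G_k=N_k^{-1/2}\langle\zeta_k,Y_k\rangle,$$
where the $\zeta_k$ are independent standard Gaussian vectors.

## 3 Main results

The noise contribution is described by
$$\mathcal V_p(\lambda)=V_0+\min\{p,d\}\sum_{k\ge1}V_k .$$

**Theorem 3.1.** *Suppose Assumptions 1–4 hold. For every $\delta>0$ there is a constant $C$ such that, for all large $d$, with probability at least $1-\delta$,*
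$$C^{-1}\big(\|b_\lambda\|_p^2+\mathcal V_p(\lambda)\big)\le\mathcal R_p(\lambda)\le C\big(\|b_\lambda\|_p^2+\mathcal V_p(\lambda)\big)$$
*simultaneously for all $\lambda\in\Lambda\cup\{0\}$ and all admissible $p$.*

Appendix C treats the variance, Appendix D treats the bias, and Appendix E combines them.

### 3.1 The learning curve in powers of $d$

Consider an analytic filter of qualification $\tau$ in the sense of [1, Definition 2.2 and Appendix K.1]. Besides Assumption 4, we use only $0\le\psi_\lambda\le1$ and the following consequences of that definition.

- If $\tau<\infty$, then $\psi_\lambda(z)\asymp(\lambda/z)^\tau$ for $z\gtrsim\lambda$.
- If $\tau=\infty$, then $\psi_\lambda(z)\lesssim(\lambda/z)^t$ for each fixed $t>0$, and $\psi_\lambda(z)\asymp1$ for $z\lesssim\lambda$.

**Corollary 3.2.** *Suppose Assumptions 1–3 hold and the filter is as above. Let $\lambda\asymp d^{-u}$ with $u\in(0,\infty]$, and let $q\asymp d^\beta$ with $\beta\in[0,1]$. If $s<1$, let $p$ be fixed, with $p=2$ or $2<p<2/(1-s)$. Put $\tilde\ell=\lfloor\min\{u,\gamma\}\rfloor$ and $\tilde s=\min\{s-\beta,2\tau\}$, and assume*
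$$\|f_k\|_p^2\gtrsim q^kd^{-ks}\quad(k=\tilde\ell,\tilde\ell+1),\qquad \sum_{k\le\tilde\ell}\|f_k\|_2^2\gtrsim1.\tag{2}$$
*Then*
$$\begin{aligned}\mathcal R_p(\lambda)=\Theta_{\mathbb P}\Big(&d^{\beta+\gamma-\tilde\ell-1-2(\gamma-u)_+}+d^{\beta\mathbf 1\{\tilde\ell\ge1\}+\tilde\ell-\gamma}+d^{-(\tilde\ell+1)(s-\beta)}\\&+\mathbf 1\{\tau<\infty,u<\infty\}\,d^{-2\tau u+(2\tau-\tilde s)\tilde\ell}+\mathbf 1\{\tau=\infty,u=\tilde\ell\}\,d^{-\tilde\ell(s-\beta)}\Big).\end{aligned}$$

For $p=2$, condition (2) is Assumption 5 of [1], and the conclusion is Theorem 3.1 of [1]. The only difference is at $s=0$, where the risk is $\Theta_{\mathbb P}(1)$ and [1] does not impose its Appendix K.1.

For every $p$, condition (2) is met by zonal components $f_k=d^{-ks/2}\sqrt{N_k}P_k(\langle x_0,\cdot\rangle)$. For such targets, passing from $L^2$ to $L^{d^\beta}$ lowers the smoothness by $\beta$ and multiplies the nonconstant part of the variance by $d^\beta$. The uniform norm corresponds to $\beta=1$.

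### 3.2 Comparison with the sequence model

Proposition 3.4 of [1] compares the $L^2$ risk with a sequence risk up to constant factors. Once the filter is shifted by $\rho$, the comparison is asymptotically exact in every admissible norm.

**Theorem 3.3.** *Suppose Assumptions 1–4 hold with $s>0$. Let $\lambda=\lambda(d)\to0$ in $\Lambda\cup\{0\}$, and let $p=p(d)$ be admissible. If $\gamma$ is an integer, assume also that $n\lambda\to\infty$. Then*
$$\mathcal R_p(\lambda)/\mathcal R_p^{\rm seq}(\lambda)\to1\quad\text{in probability}.$$

To evaluate the constants, let $M_p=(\mathbb E|\mathcal N(0,1)|^p)^{1/p}$. For a polynomial $\xi$ with nonnegative coefficients and $\xi(0)=0$, let
$$\mathsf E(\xi)=\frac12\inf_y\Big\{\xi'(0)y(0)+\int_0^1\Big(\xi''(t)y(t)+\frac1{y(t)}\Big)dt\Big\}.$$
The infimum is over positive, continuous, nonincreasing, concave functions $y$ on $[0,1]$. This is the ground state energy of the spherical spin glass with mixture $\xi$ [16, 17]. For example, $\mathsf E(t)=1$, $\mathsf E(t^2)=\sqrt2$ and $\mathsf E(c\xi)=\sqrt c\,\mathsf E(\xi)$.

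**Corollary 3.4.** *In the setting of Theorem 3.3, suppose $\|b_\lambda\|_p^2+V_0=o(\mathcal V_p(\lambda))$. Put $\xi_\lambda(t)=\sum_{k=1}^{m+1}V_kt^k$. Then*
$$\mathcal R_p(\lambda)=(1+o_{\mathbb P}(1))\times\begin{cases}M_p^2\,\xi_\lambda(1),&p=o(d),\\ d\,\mathsf E(\xi_\lambda)^2,&p=\infty.\end{cases}$$

### 3.3 Interpolation beyond $L^2$

**Corollary 3.5.** *Suppose Assumptions 1–3 hold with $s\ge1$ and noninteger $\gamma$. Uniformly in $p\in[2,\infty]$,*
$$\mathcal R_p(0)=\Theta_{\mathbb P}\Big(\frac1n+\min\{p,d\}\Big[\mathbf 1\{\ell\ge1\}\frac{d^\ell}n+\frac n{d^{\ell+1}}\Big]\Big).$$
*Moreover, $\mathcal R_\infty(0)=(1+o_{\mathbb P}(1))\,\sigma^2d\,\mathsf E(\xi)^2$, where*
$$\xi(t)=\mathbf 1\{\ell\ge1\}\frac{d^\ell}{\ell!\,n}\,t^\ell+\frac{(\ell+1)!\,a_{\ell+1}^2\,n}{\kappa^2d^{\ell+1}}\,t^{\ell+1}.$$

The first cases are as follows.

| Range of $\gamma$ | $(0,1)$ | $(1,3/2)$ | $(3/2,2)$ | $(2,5/2)$ |
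|---|---|---|---|---|
| $\mathcal R_\infty(0)/\sigma^2\sim$ | $a_1^2n/\kappa^2$ | $d^2/n$ | $4a_2^2n/(\kappa^2d)$ | $d^3/n$ |

The uniform error diverges polynomially although the $L^2$ error vanishes. The errors at the training points are only $O_{\mathbb P}(\sqrt{\log n})$, so the largest errors occur elsewhere.

The corollary also limits the persistence of the optimal rate found in [1]. For $\gamma\le1/2$, interpolation attains the rate $1/n$ in $L^2$. It keeps this rate in $L^p$ if and only if $p\lesssim d/n^2$.

## 4 Conclusion

We extended the large-dimensional learning curve from $L^2$ to the norms up to $L^\infty$, uniformly along the regularization path, and identified its leading constant. When $\gamma$ is an integer and $n\lambda$ is bounded, or when $s=0$, we obtain the order but not the constant. Unbounded $p$ with $s<1$, and designs other than the sphere, are not treated.

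## Appendix A. Notations

Appendix B constructs a good event for the design. Appendices C–E prove Theorems 3.1 and 3.3, and Appendix F proves the corollaries. The auxiliary lemmas in Appendix G use only Section 2 and the standard facts listed here.

**Conventions.** Fix $\delta>0$, and let $\mathcal E$ be the event of Lemma B.1. From Lemma B.2 through Appendix E, we work along an arbitrary sequence of dimensions $d\to\infty$, designs $X\in\mathcal E$, parameters $\lambda$ and admissible exponents $p$. Expectations are conditional on $X$ unless stated otherwise, and constants may depend on $\delta$.

After passing to a subsequence, one of two cases holds:

- the *regular* case: $\gamma\notin\mathbb N$ or $n\lambda\to\infty$;
- the *critical* case: $\gamma\in\mathbb N$ and $n\lambda=O(1)$.

The notation $\tilde O$ hides powers of $\log d$. We put $\bar p=d\log^2d$, so that $p=\tilde O(q)$ for $p\le\bar p$. We abbreviate $b=b_\lambda$ and $\mathcal V=\mathcal V_p(\lambda)$.

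**Matrices and operators.** Let $Z_k$ have rows $n^{-1/2}Y_k(x_i)^\top$, and let $Z=[Z_0,\dots,Z_m]$. This matrix has $N_{\le m}\asymp d^m$ columns. Let $\Pi$ be the orthogonal projection onto its range. Let $\mathscr K_{>k}$ be the part of the kernel of degree above $k$, with Gram matrix $K_{>k}$. Then
$$A=Z\Sigma Z^\top+A_>,\qquad A_>=K_{>m}/n,$$
where $\Sigma$ is diagonal with blocks $\mu_kI$. Put $T_XF=n^{-1}\sum_iF(x_i)\mathscr K(x_i,\cdot)$ and $f_>=\sum_{k>\ell}f_k$.

**The filter.** Put $\bar\lambda=\lambda+\rho$ and $\nu_k=\mu_k+\rho$. On $\mathcal E$ the spectrum of $A$ lies in $[\rho/2,\Phi(1)]$. Replacing $\varphi_\lambda$ by $\varphi(z)=\varphi_\lambda(\max\{z,\rho/2\})$ therefore changes neither $\hat f_\lambda$ nor $g_k$.

Let $\psi(z)=1-z\varphi(z)$. Write $\varphi[z,z']$ and $\psi[z,z']$ for divided differences, set to zero when $z=z'$. Since $z+\lambda\asymp z+\bar\lambda$ for $z\ge\rho/2$, integrating the bounds in Assumption 4 gives, on $[0,\Phi(1)]$,
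$$\varphi(z)\asymp\frac1{z+\bar\lambda},\qquad |\varphi[z,z']|+\frac{|\psi[z,z']|}{\bar\lambda}\lesssim\frac1{(z+\bar\lambda)(z'+\bar\lambda)}.\tag{3}$$
By (1) and $\mu_{m+1}\lesssim1/n\lesssim\bar\lambda$,
$$V_k\asymp\frac{\mu_k}{n(\mu_k+\bar\lambda)^2}\ \ (k\le\ell+1),\qquad V_0\asymp\frac1n,\qquad V_{m+1}\asymp\frac{d^{-m-1}}{n\bar\lambda^2},\qquad\sum_{k>m+1}V_k\lesssim\frac{V_{m+1}}d.\tag{4}$$
We also use the norm $\|F\|_*^2=\|F\|_2^2+\bar\lambda\|F\|_{\mathcal H}^2$.

**Standard facts.** The moments of $t=\langle x_0,x\rangle$, for uniform $x$, are at most those of $\mathcal N(0,1/d)$. Hence $\mathbb E e^{dt^2/4}\le\sqrt2$ and $\|t\|_p\lesssim\sqrt{q/d}$.

The polynomials $h_k=\sqrt{N_k}P_k$ are orthonormal for the law of $t$. For fixed $k$, the leading coefficient of $P_k$ is $1+O(1/d)$, and the coefficient of $t^{k-2j}$ is $O(d^{-j})$. Thus, on $[-1,1]$,
$$P_k(t)=t^k+O(1/d),\qquad |h_k(t)|+d^{-1/2}|h_k'(t)|\lesssim(1+\sqrt d|t|)^k.\tag{5}$$

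A harmonic $F$ of degree $k$ satisfies $\|F\|_p\le(p-1)^{k/2}\|F\|_2$ [19] and $\|F\|_\infty\le\sqrt{N_k}\|F\|_2$. So polynomials of degree at most $k$ satisfy
$$\|F\|_p\lesssim q^{k/2}\|F\|_2.\tag{6}$$

Let $e=\epsilon/\sigma$. Let $\zeta$ denote a standard Gaussian vector and $\chi$ a vector of independent signs. For a linear map $\mathsf L$ into a normed space and a matrix $Q$,
$$\mathbb E\|\mathsf LQe\|^2\lesssim\|Q\|^2\,\mathbb E\|\mathsf L\zeta\|^2,\qquad \mathbb E\|\mathsf Le\|\gtrsim\mathbb E\|\mathsf L\chi\|.\tag{7}$$
These follow from symmetrization and contraction [20, Lemmas 4.5, 4.6 and 6.3]. The first also uses that the expected squared norm of a centered Gaussian vector increases with its covariance.

## Appendix B. Kernel approximation results

Let $t_0=(\log d)/\sqrt d$ and $t_i=\langle x_i,x\rangle$. For a function $h$, let $\bar h(t)$ be its value at the point of $[-t_0,t_0]$ nearest to $t$. Define
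$$S(x)=d\sum_it_i^2\,\mathbf 1\{|t_i|>t_0\},\qquad \mathbf h_k(x)=n^{-1/2}\big(\bar h_k(t_i)\big)_{i\le n}.$$
The clipping is needed: without it, (E4) below fails at $x=x'=x_i$.

**Lemma B.1.** *There are $M,c>0$ and $\delta_d\to0$ such that, for large $d$, the following hold on an event $\mathcal E$ of probability at least $1-\delta$.*

- **(E1)** $\|Z^\top Z-I\|\le\delta_d$, $\ \|K_{>\ell}-\kappa I\|\le\delta_d$ *and* $\|Z_\ell\|\le M$.
- **(E2)** $\int e^{S/8}\le M$ *and* $|n^{-1}\sum_ix_i|^2\le M/n$.
- **(E3)** $\|T_XF-TF\|_{\mathcal H}^2\le M\|F\|_2^2/n$ *for $F=f_0,\dots,f_\ell,f_>$. The vector $v_>=f_>(X)/\sqrt n$ satisfies $|v_>|^2\le M\|f_>\|_2^2$ and $|Z^\top v_>|^2\le Md^m\|f_>\|_2^2/n$.*
- **(E4)** *If $\gamma>1$, then $|\langle\mathbf h_j(x),\mathbf h_k(x')\rangle-\mathbf 1\{j=k\}P_k(\langle x,x'\rangle)|\le d^{-c}$ for all $x,x'$ and $j,k\le m+1$.*
- **(E5)** *If $\gamma>1$, then $|Z^\top\mathbf h_{m+1}(x)|\le d^{-c}$ for all $x$.*

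*Proof.* **(E1).** The rows of $\sqrt nZ$ are isotropic, with squared norm $N_{\le m}$. For $y\le1$, the matrix Bernstein inequality gives
$$\mathbb P(\|Z^\top Z-I\|>y)\le2N_{\le m}\exp(-cy^2n/N_{\le m}).$$
This proves the first bound. Since $\|Z\|^2\le N_{\le m}$ always, it also gives $\mathbb E\|Z\|\lesssim1$.

We cite the other two bounds. Lemma G.1 of [1], based on [2], states that $\|K_{>\ell}-\kappa_dI\|\to0$ in probability, where $\kappa_d=\sum_{k>\ell}\mu_kN_k$. By (1), $\kappa_d\to\kappa$. For integer $\gamma$, Theorem G.3 of [1], based on [21], states that $\|Z_\ell\|$ is bounded by a constant with probability tending to one. For noninteger $\gamma$, the matrix $Z_\ell$ is a block of $Z$.

**(E2) and (E3).** For fixed $x$ and large $d$,
$$\mathbb E e^{S(x)/8}\le\big(1+\sqrt2\,e^{-(\log d)^2/8}\big)^n\le2.$$
The other quantities have expectations at most $1/n$, $\Phi(1)\|F\|_2^2/n$, $\|f_>\|_2^2$ and $N_{\le m}\|f_>\|_2^2/n$, respectively. Apply Markov's inequality.

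**(E4).** By (5), $\bar h_k$ is bounded by some $B=\tilde O(1)$ and is $O(B\sqrt d)$-Lipschitz. It therefore suffices to prove (E4) and (E5) on a $d^{-2}$-net, which has cardinality $e^{O(d\log d)}$.

The norm $\|h_k-\bar h_k\|_2$ decays faster than any power of $d$. Also, for uniform $z$,
$$\mathbb E\,h_j(\langle z,x\rangle)h_k(\langle z,x'\rangle)=\mathbf 1\{j=k\}P_k(\langle x,x'\rangle).$$
Hoeffding's inequality and a union bound give a deviation $\tilde O(\sqrt{d/n})$, as required.

**(E5).** The vector $\Gamma(x)=Z^\top\mathbf h_{m+1}(x)$ is an average of $n$ i.i.d. vectors. Since $h_{m+1}(\langle\cdot,x\rangle)$ is orthogonal to the degrees at most $m$, Bessel's inequality gives $|\mathbb E\Gamma(x)|\le\|h_{m+1}-\bar h_{m+1}\|_2$. Symmetrization with Gaussian multipliers gives, with maxima over the net,
$$\mathbb E\max_x|\Gamma(x)-\mathbb E\Gamma(x)|\lesssim\mathbb E\max_x\big|Z^\top{\rm diag}(\mathbf h_{m+1}(x))\zeta\big|.$$
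Given $X$, each norm on the right has mean at most $B\sqrt{N_{\le m}/n}$ and is $(B\|Z\|/\sqrt n)$-Lipschitz in $\zeta$. By Gaussian concentration, the right side is $\tilde O(\sqrt{(d^m+d)/n})$. Markov's inequality finishes the proof. ∎

Set
$$\eta=\delta_d+\big(\|A_>-\rho I\|+\mu_{m+1}\big)/\bar\lambda .$$
By (E1), the quantity in parentheses is $O(1/n)$, and it is $o(1/n)$ if $\gamma\notin\mathbb N$. Thus $\eta=O(1)$ always, and $\eta\to0$ in the regular case.

**Lemma B.2.** *On $\mathcal E$:*

1. $\|F\|_*^2\lesssim\langle F,(T_X+\bar\lambda)F\rangle_{\mathcal H}$ *for all $F\in\mathcal H$;*
2. $\|(\varphi(A)-\varphi(\nu_k))Z_k\|\lesssim\eta/(\mu_k+\bar\lambda)$ *for $k\le m$;*
3. $\|(I-\Pi)(\varphi(A)-\varphi(\nu_{m+1}))\|\lesssim\eta/\bar\lambda$.

*Proof.* For part 1, let $\|F\|_X^2=n^{-1}\sum_iF(x_i)^2$. Split $F=F'+F''$ into degrees at most $m$ and above $m$. Both $\|F''\|_2^2$ and $\|F''\|_X^2$ are $O(\|F\|_{\mathcal H}^2/n)$, by (1) and $\|A_>\|\lesssim1/n$. By (E1), $\|F'\|_2\le2\|F'\|_X\le2\|F\|_X+2\|F''\|_X$.

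For part 2, write $Z_k=ZJ_k$, where $J_k$ is a coordinate embedding. Then
$$(A-\nu_k)Z_k=Z\Sigma(Z^\top Z-I)J_k+(A_>-\rho)Z_k .$$
The identity $Z\Sigma=(A-A_>)Z(Z^\top Z)^{-1}$ gives $\|(A+\bar\lambda)^{-1}Z\Sigma\|\lesssim1$. Hence $\|(A+\bar\lambda)^{-1}(A-\nu_k)Z_k\|\lesssim\eta$. Now use $\varphi(A)-\varphi(\nu_k)=\varphi[A,\nu_k](A-\nu_k)$ and (3).

For part 3, the matrix equals $(I-\Pi)(A_>-\nu_{m+1})\varphi[A,\nu_{m+1}]$, and $\|\varphi[A,\nu_{m+1}]\|\lesssim\bar\lambda^{-2}$. ∎

## Appendix C. Variance

Decompose the error as $\hat f_\lambda-f_\star=b+D+\Xi$, where
$$D=\varphi(T_X)T_Xf_\star-\sum_kg_kf_k,\qquad \Xi=n^{-1}\mathscr K(\cdot,X)\varphi(A)\epsilon .$$
In this appendix $p\le\bar p$. For $v\in\mathbb R^n$, define
$$W_k[v](x)=n^{-1/2}\sum_iv_ih_k(t_i),\qquad U[v](x)=\sum_iv_i\mathscr K_{>m+1}(x_i,x).$$

**Lemma C.1.** *For a unit vector $\alpha\in\mathbb R^{m+1}$, let $W_\alpha=\sum_{k=1}^{m+1}\alpha_kW_k[e]$ and $G_\alpha=\sum_{k=1}^{m+1}\alpha_kG_k$. Uniformly in $\alpha$:*

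1. $\mathbb E\|U[\zeta]\|_p^2=o(qnd^{-m-1})$;
2. $\mathbb E\|W_{m+1}[\Pi\zeta]\|_p^2=o(q)$;
3. *if $\gamma>1$, then uniformly in $F\in L^p$,*
$$(\mathbb E\|F+W_\alpha\|_p^2)^{1/2}=(\mathbb E\|F+G_\alpha\|_p^2)^{1/2}+o(\sqrt q);$$
4. $\mathbb E\|W_\alpha\|_p^2\asymp q$, *and the same holds with $\zeta$ in place of $e$.*

*Proof.* Suppose $|h(t)|\lesssim(1+\sqrt d|t|)^k$ with $k\ge2$. Then $\sum_i|h(t_i)-\bar h(t_i)|\lesssim S(x)^{k/2}$. By (E2), $\|S\|_r\lesssim r$ for all $r\ge1$. For $v\in\{e,\zeta,\Pi\zeta\}$ we have $\mathbb E\max_iv_i^2\lesssim\log n$. Therefore
$$\mathbb E\Big\|\sum_iv_i\big(h(t_i)-\bar h(t_i)\big)\Big\|_p^2\lesssim p^k\log n.\tag{8}$$
We also use that any centered Gaussian field $G$ satisfies
$$\mathbb E\|G\|_p^2\le(\mathbb E\|G\|_p^p)^{2/p}\le p\sup_x{\rm Var}\,G(x).\tag{9}$$

*Part 1.* Put $k=m+2$ and $\Phi_k(t)=\sum_{j\ge k}a_jt^j$. As a function of $t$, the kernel $\mathscr K_{>m+1}$ equals $\Phi_k-\sum_{j<k}\langle\Phi_k,h_j\rangle h_j$. We have $|\Phi_k(t)|\lesssim|t|^k$ and $\|\Phi_k\|_2\lesssim d^{-k/2}$. By (5), the function $d^{k/2}\mathscr K_{>m+1}$ therefore satisfies the hypothesis of (8). Applying (9) to the clipped part gives
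$$\mathbb E\|U[\zeta]\|_p^2=d^{-m-2}\,\tilde O(pn+p^{m+2})=qnd^{-m-1}\,\tilde O\big(1/d+d^m/n\big).$$

*Parts 2–4 for $\gamma>1$.* Here $m+1\ge2$. For $k\le m+1$, (8) shows that replacing $W_k[v]$ by $\langle v,\mathbf h_k\rangle$ costs
$$O(p^{m+1}\log n/n)=q\,\tilde O(d^m/n)=o(q)$$
in mean square.

By (E1) and (E5), the field $\langle\Pi\zeta,\mathbf h_{m+1}\rangle$ has variance at most $2d^{-2c}$ at every point. So (9) proves part 2.

For part 3, apply Lemma G.3 to $\sum_k\alpha_k\langle e,\mathbf h_k\rangle$. Its hypotheses hold with $B=\tilde O(1)$ and, by (E4), with $\Delta\lesssim d^{-c}$. The expected squared norms then differ by $q\,\tilde O(d^{-c}+(d/n)^{1/3})=o(q)$. Part 4 follows from part 3 and Lemma G.2.

*Parts 2 and 4 for $\gamma\le1$.* Here $m=0$, and $W_1[v]=\sqrt d\langle w[v],\cdot\rangle$ with $w[v]=n^{-1/2}\sum_iv_ix_i$. Thus $\|W_1[v]\|_p=\omega_p|w[v]|$, where $\omega_p^2=\mathbb E\|G_1\|_p^2\asymp q$. Finally, $\mathbb E|w[e]|^2=1$ and $\mathbb E|w[\Pi\zeta]|^2=|n^{-1}\sum_ix_i|^2\le M/n$. ∎

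**Proposition C.2.** *We have $\mathbb E\|\Xi\|_p^2\asymp\mathcal V$. In the regular case, the field $\Xi^\circ=\sum_{k=0}^{m+1}\sqrt{V_k}\,W_k[e]$ satisfies $\mathbb E\|\Xi-\Xi^\circ\|_p^2=o(\mathcal V)$.*

*Proof.* **Step 1: linearization.** For $k\le m$, the degree-$k$ coefficient vector of $\Xi-\Xi^\circ$ is
$$\sigma n^{-1/2}\mu_kZ_k^\top(\varphi(A)-\varphi(\nu_k))e .$$
By (7), Lemma B.2 and Lemma G.2, this component has mean squared $L^p$ norm $\lesssim\eta^2V_k\,\mathbb E\|G_k\|_p^2\lesssim\eta^2\mathcal V$.

The component of degree $m+1$ is $\sigma\mu_{m+1}\sqrt{N_{m+1}/n}\,W_{m+1}[Qe]$, where $Q=\varphi(A)-\varphi(\nu_{m+1})$. Write $Q=(I-\Pi)Q+\Pi Q$, and note that $\|Q\|\lesssim1/\bar\lambda$. By (4), (7), Lemma B.2 and Lemma C.1, its contribution is $\lesssim(\eta^2+o(1))qV_{m+1}$.

The remaining component is $\sigma n^{-1}U[\varphi(A)e]$. It contributes $(n\bar\lambda)^{-2}\,o(qnd^{-m-1})=o(qV_{m+1})$. Hence
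$$\mathbb E\|\Xi-\Xi^\circ\|_p^2\lesssim(\eta^2+o(1))\mathcal V .$$

For a constant $y$ and a function $F$ of mean zero, $\|y+F\|_p\asymp|y|+\|F\|_p$. Lemma C.1 and (4) therefore give $\mathbb E\|\Xi^\circ\|_p^2\asymp\mathcal V$. Only the lower bound in the critical case remains.

**Step 2: the critical case.** Here $n\asymp d^\ell$, $\bar\lambda\asymp\mu_\ell\asymp1/n$ and $\mathcal V\asymp q$. Write
$$F_v=n^{-1}\mathscr K(\cdot,X)\varphi(A)v=\sum_iv_iu_i,$$
so that $\Xi=\sigma F_e$. By Lemma B.2,
$$\|F_v\|_*^2\lesssim n^{-1}v^\top A(A+\bar\lambda)\varphi(A)^2v\lesssim|v|^2/n.$$
Then (6) and Lemma G.1 give
$$\|F_v\|_p^2\lesssim q^\ell\|F_v\|_2^2+(q/d)^{\ell+1}\|F_v\|_{\mathcal H}^2\lesssim(q/d)^\ell|v|^2.\tag{10}$$
This holds for every exponent at least $2$. With exponent $4$, it gives $\sum_i\|u_i\|_4^4\lesssim1/n$.

At most $N_{\le m}$ eigenvalues of $A$ exceed $\|A_>\|\lesssim1/n$, and $\varphi\gtrsim n$ at the others. Since $\|Z_\ell\|_{\rm HS}^2=N_\ell$ and $\|Z_\ell\|\le M$,
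$$\sum_i\|u_i\|_2^2\ge\frac{\mu_\ell^2}n\|\varphi(A)Z_\ell\|_{\rm HS}^2\gtrsim\frac{N_\ell-M^2N_{\le m}}n\gtrsim1 .$$
Hölder's inequality $\sum_i\|u_i\|_2^2\le(\sum_i\|u_i\|_1)^{2/3}(\sum_i\|u_i\|_4^4)^{1/3}$ now gives $\sum_i\|u_i\|_1\gtrsim\sqrt n$.

For real numbers $y_i$ and $2\le p\le n$, averaging over permutations gives
$$\Big(\mathbb E\Big|\sum_i\chi_iy_i\Big|^p\Big)^{1/p}\ge\frac{\sum_i|y_i|}n\Big(\mathbb E\Big|\sum_i\chi_i\Big|^p\Big)^{1/p}\gtrsim\sqrt{p/n}\,\sum_i|y_i|.$$
The last step uses $\mathbb E(\sum_i\chi_i)^{2j}\ge\binom nj(2j)!/2^j$. Taking $y_i=u_i(x)$ and integrating, we get $(\mathbb E\|F_\chi\|_p^p)^{1/p}\gtrsim\sqrt p$.

Talagrand's concentration inequality for Rademacher sums [20, Theorem 4.7] and (10) give
$$(\mathbb E\|F_\chi\|_p^p)^{1/p}\le\mathbb E\|F_\chi\|_p+C\sqrt p\sqrt{p/d}.$$
Thus $\mathbb E\|F_\chi\|_p\gtrsim\sqrt p$ for $p\le c_0d$, where $c_0$ is a small constant. Monotonicity in $p$ and (7) yield $\mathbb E\|\Xi\|_p^2\gtrsim q$. ∎

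## Appendix D. Bias

**Proposition D.1.** *If $s\ge1$, then $\|D\|_p^2\lesssim(\bar\lambda+1/d)\mathcal V$. If $s<1$, then $\|D\|_p^2\lesssim\bar\lambda^s\mathcal V+o(\|b\|_2^2)$ in the regular case, and $\|D\|_p^2\lesssim\mathcal V$ in the critical case.*

*Proof.* **Step 1: Hilbert space bounds.** Write $D=\sum_{j\le\ell}D^{(j)}+D^>$, according to the decomposition $f_\star=\sum_{j\le\ell}f_j+f_>$. Since $Tf_j=\mu_jf_j$,
$$D^{(j)}=-\psi[T_X,\mu_j](T_X-T)f_j+\mu_j\big(\varphi(\mu_j)-\varphi(\nu_j)\big)f_j .$$
By (3), $\|(T_X+\bar\lambda)^{1/2}\psi[T_X,\mu_j]\|\lesssim\bar\lambda^{1/2}/(\mu_j+\bar\lambda)$. So Lemma B.2 and (E3) control the first term. The second has squared $*$-norm $\lesssim\mu_j\rho^2(\mu_j+\bar\lambda)^{-3}\|f_j\|_2^2$. As $\rho^2\lesssim\bar\lambda/n$,
$$\|D^{(j)}\|_*^2\lesssim\frac{\bar\lambda\|f_j\|_2^2}{n(\mu_j+\bar\lambda)^2}\asymp\frac{\bar\lambda}{\mu_j}V_j\|f_j\|_2^2.\tag{11}$$

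Next, $\|Tf_>\|_{\mathcal H}^2\lesssim d^{-\ell-1}\|f_>\|_2^2$, so (E3) gives $\|T_Xf_>\|_{\mathcal H}^2\lesssim\|f_>\|_2^2/n$. Also $\|(T_X+\bar\lambda)^{1/2}\varphi(T_X)\|\lesssim\bar\lambda^{-1/2}$ and $\|\sum_{k>\ell}g_kf_k\|_*^2\lesssim d^{-\ell-1}\|f_>\|_2^2/\bar\lambda$. Hence
$$\|D^>\|_*^2\lesssim\|f_>\|_2^2/(n\bar\lambda).\tag{12}$$

**Step 2: $s\ge1$.** Now $\|f_j\|_2^2\lesssim\mu_j$ and $\|f_>\|_2^2\lesssim d^{-\ell-1}$. With $V=\sum_kV_k$, the bounds (4), (11) and (12) give $\|D\|_*^2\lesssim\bar\lambda V$. Separating the mean of $D$ and using Lemma G.1,
$$\|D\|_p^2\lesssim\|D\|_2^2+(q/d)\|D\|_{\mathcal H}^2\lesssim(\bar\lambda+q/d)V.$$
The claim follows, because $V\le\mathcal V$, $q(V-V_0)\le\mathcal V$ and, by (4), $V_0/d\lesssim(\mu_1+\bar\lambda)^2V_1$.

**Step 3: $s<1$.** Here $p\le p_0$, so (6) and Lemma G.1 give $\|F\|_p\lesssim\|F\|_*$. In the critical case, (11) and (12) give $\|D\|_*^2\lesssim1\lesssim V_\ell$.

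Consider the regular case. Choose $c_0>0$ so that $\mu_j<c_0\bar\lambda$ implies $g_j\le1/2$.

- If $\mu_j\ge c_0\bar\lambda$, the right side of (11) is $\lesssim\bar\lambda\mu_j^{s-1}V_j\lesssim\bar\lambda^s\mathcal V$.
- If $\mu_j<c_0\bar\lambda$, it is $\lesssim\|b\|_2^2/(n\bar\lambda+n\mu_\ell)=o(\|b\|_2^2)$.

Since $\sup_{k>\ell}g_k\to0$, we have $\|f_>\|_2\le2\|b\|_2$. It remains to show that $\|D^>\|_p=o(\|f_>\|_2)$. For integer $\gamma$ this follows from (12), because $n\lambda\to\infty$.

For noninteger $\gamma$ we have $m=\ell$. For $k\le\ell$, the degree-$k$ coefficient vector of $D^>$ is $\mu_kZ_k^\top\varphi(A)v_>$. By Lemma B.2 and (E3), its norm is $\lesssim|Z_k^\top v_>|+\eta|v_>|=o(\|f_>\|_2)$. Inequality (6) transfers this bound to $L^p$. By Lemma G.1 and (12), the part of $D^>$ of degree above $\ell$ has squared $L^p$ norm
$$\lesssim d^{-\ell-1}\|D^>\|_{\mathcal H}^2\lesssim nd^{-\ell-1}\|f_>\|_2^2=o(\|f_>\|_2^2).\qquad∎$$

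## Appendix E. Learning curve

### E.1 Reduction to $p\le\bar p$

Every $F\in\mathcal H$ is Lipschitz with constant $\sqrt{\Phi'(1)}\,\|F\|_{\mathcal H}$. A cap of radius $r\le1$ has measure at least $(r/3)^d$. Integrating over the cap of radius $n^{-2}$ around a maximizer of $|F|$ gives, for $p\ge\bar p$,
$$\|F\|_{\bar p}\le\|F\|_p\le(1+o(1))\|F\|_{\bar p}+Cn^{-2}\|F\|_{\mathcal H}.\tag{13}$$

The case $p>\bar p$ occurs only when $s\ge1$. Then (3) shows that $b$, $\hat f_\lambda-f_\star$ and $\sum_k\sqrt{V_k}G_k$ have mean squared $\mathcal H$-norm $O(n)$. The last term of (13) contributes $O(n^{-3})=o(V_0)$ in mean square. Moreover, $\mathcal V_p=\mathcal V_{\bar p}$. It therefore suffices to prove both theorems for $p\le\bar p$.

### E.2 Proof of Theorem 3.1

Since $\Xi$ is centered, Jensen's inequality and the triangle inequality give
$$\mathcal R_p(\lambda)\asymp\|b+D\|_p^2+\mathbb E\|\Xi\|_p^2 .$$
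Proposition C.2 gives $\mathbb E\|\Xi\|_p^2\asymp\mathcal V$. Proposition D.1 gives $\|D\|_p^2\le C\mathcal V+o(\|b\|_p^2)$. Hence $\mathcal R_p(\lambda)\asymp\|b\|_p^2+\mathcal V$ along every regular or critical sequence.

If no single constant worked on $\mathcal E$, the ratio of the two sides would tend to $0$ or $\infty$ along some sequence $(d,X,\lambda,p)$. That sequence has a regular or critical subsequence, which is a contradiction. ∎

### E.3 Proof of Theorem 3.3

We are in the regular case, with $\bar\lambda\to0$ and $s>0$. Let $G^\circ=\sum_{k\le m+1}\sqrt{V_k}G_k$. By (4) and (9), the omitted degrees contribute $\tilde O(qV_{m+1}/d)=o(\mathcal V)$ in mean square. Lemma G.2 then gives $\mathcal R_p^{\rm seq}\asymp\|b\|_p^2+\mathcal V$.

By Propositions C.2 and D.1, and since $\delta$ is arbitrary, it suffices to prove
$$(\mathbb E_\epsilon\|b+\Xi^\circ\|_p^2)^{1/2}=(\mathbb E\|b+G^\circ\|_p^2)^{1/2}+o_{\mathbb P}(\sqrt{\mathcal V}).\tag{14}$$
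Every subsequence has a further subsequence in one of the following two cases.

**Case (I): $\gamma>1$ and $V_0=o(\mathcal V)$.** The constant terms of $\Xi^\circ$ and $G^\circ$ can be discarded. After rescaling, (14) is part 3 of Lemma C.1.

**Case (II): $\gamma\le1$ or $\mathcal V\lesssim V_0$.** If $\gamma\le1$, both fields are affine. If $\mathcal V\lesssim V_0$, then $V_1\lesssim1/n$. By (4), this forces $\bar\lambda\gtrsim d^{-1/2}$, and so $V_k\lesssim V_1/d$ for $2\le k\le m+1$. By Lemmas C.1 and G.2 these degrees can be discarded. In both situations only degrees $0$ and $1$ remain.

We now average over $X$ as well. Write $w[e]=|w[e]|\,z$. By rotation invariance, $z$ can be taken uniform on the sphere and independent of $(e,|w[e]|)$. Expanding $|w[e]|^2$ gives
$$\mathbb E(|w[e]|-1)^2\le{\rm Var}(|w[e]|^2)\lesssim1/n+1/d .$$
Define
$$\Psi(y)=\mathbb E_z\big\|b+\sqrt{V_0}\,y+\sqrt{dV_1}\,\langle z,\cdot\rangle\big\|_p .$$
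The norm inside this expectation is $\omega_p\sqrt{V_1}$-Lipschitz in $z$. The Poincaré inequality on the sphere therefore gives
$$\mathbb E_{X,\epsilon}\Big(\big\|b+\sqrt{V_0}W_0[e]+\sqrt{V_1}W_1[e]\big\|_p-\Psi(W_0[e])\Big)^2\lesssim qV_1\Big(\frac1n+\frac1d\Big)=o(\mathcal V).$$
The same argument applies with $(G_0,G_1)$ in place of $(W_0[e],W_1[e])$.

The variable $W_0[e]=n^{-1/2}\sum_ie_i$ is independent of $X$. By the central limit theorem and equality of second moments, its law converges to that of $G_0$ in the quadratic Wasserstein distance. Since $\Psi$ is $\sqrt{V_0}$-Lipschitz, the root mean squares of $\Psi(W_0[e])$ and $\Psi(G_0)$ differ by $o(\sqrt{V_0})$. Markov's inequality in $X$ gives (14). ∎

## Appendix F. Proof of other results in the main text

### F.1 Proof of Corollary 3.2

By (4), $V_k\asymp d^{k-\gamma}$ for $k\le\tilde\ell$, and $\sum_{k>\tilde\ell}V_k\asymp d^{\gamma-\tilde\ell-1-2(\gamma-u)_+}$. So $\mathcal V$ gives the first two terms of the formula. It remains to evaluate $\|b\|_p$.

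**Step 1: a tail bound.** If $F$ has no component of degree below a fixed $k$, then
$$\|F\|_p\lesssim d^{-k(s-\beta)/2}\|F\|_{[\mathcal H]^s}.\tag{15}$$
For $p=2$ this follows from (1), and for $s\ge1$ from Lemma G.1.

In the remaining case, put $s_0=1-2/p<s$. Interpolation between $L^2$ and $L^\infty$ gives $\|F\|_p\le\Phi(1)^{s_0/2}\|F\|_{[\mathcal H]^{s_0}}$ [1, Appendix F]. Fix $k'\ge k$ with $k'(s-s_0)\ge ks$. Apply this inequality to the degrees at least $k'$, and apply (6) to the others.

**Step 2: separating the degrees.** Let $b_k=(g_k-1)f_k$, $k_1=\tilde\ell+1$ and $H=d^{-k_1(s-\beta)/2}$. Since $g_{k_1}\to0$, (2) and (15) give $\|b_{k_1}\|_p\asymp H$.

The Poisson operator $\sum_kF_k\mapsto\sum_kr^kF_k$ is a contraction of $L^p$ for $0\le r<1$. By (15), for $0\le r\le\theta<1$,
$$\Big\|\sum_{k\le k_1}r^kb_k\Big\|_p\le\|b\|_p+C\theta^{k_1+1}H .$$
Lagrange interpolation at the points $r=\theta j/k_1$, $0\le j\le k_1$, yields
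$$\max_{k\le k_1}\|b_k\|_p\le C\big(\theta^{-k_1}\|b\|_p+\theta H\big).$$
Taking $\theta$ to be a small constant, and using (15) for the upper bound, we obtain $\|b\|_p\asymp\max_{k\le k_1}\|b_k\|_p$.

**Step 3: the low degrees.** For $k\le\tilde\ell$ we have $\nu_k\asymp d^{-k}\gtrsim\lambda$ and
$$1-g_k=\psi_\lambda(\nu_k)+\rho\varphi_\lambda(\nu_k).$$
Both summands are nonnegative. The second contributes $O(d^{2(k-\gamma)})=O(\mathcal V)$ to $\|b_k\|_p^2$.

If $\tau,u<\infty$, the first contributes order
$$d^{2\tau(k-u)}\|f_k\|_p^2\lesssim d^{-2\tau u+(2\tau-s+\beta)k}.$$
The largest of these bounds is the fourth term of the formula. By (2), it is attained at $k=\tilde\ell$ if $s-\beta\le2\tau$, and otherwise at a degree with $\|f_k\|_2\gtrsim1$.

If $\tau=\infty$, then $\psi_\lambda(\nu_k)$ decays faster than any power of $d$, unless $k=\tilde\ell=u$. In that case it has order one, which gives the fifth term. If $u=\infty$, it vanishes. Theorem 3.1 completes the proof. ∎

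### F.2 Proof of Corollary 3.4

By Theorem 3.3 and the bounds in Appendices E.1 and E.3,
$$\mathcal R_p(\lambda)=(1+o_{\mathbb P}(1))\,\xi_\lambda(1)\,\mathbb E\|G_\alpha\|_p^2,\qquad \alpha_k^2=V_k/\xi_\lambda(1).$$
For $p=o(d)$, apply Lemma G.2.

For $p=\infty$, let $G'_\alpha(x)=\sum_{k=1}^{m+1}\alpha_k\langle\mathsf J_k,x^{\otimes k}\rangle$, where the tensors $\mathsf J_k$ have independent standard Gaussian entries. Its covariance is $\xi^\alpha(\langle x,x'\rangle)$, with $\xi^\alpha(t)=\sum_k\alpha_k^2t^k$.

The ground state formula states that, for fixed $\alpha$,
$$d^{-1/2}\max_xG'_\alpha(x)\to\mathsf E(\xi^\alpha)\quad\text{in probability}.$$
See [16, Theorem 1] and [17, Theorem 1.3 and (1.2.3)]. The version with a linear term is stated in [18, Theorem 2.1].

The maxima of $G'_\alpha$ and of $-G'_\alpha$ have the same law and have variance at most one. Hence $(\mathbb E\|G'_\alpha\|_\infty^2/d)^{1/2}\to\mathsf E(\xi^\alpha)$. The left side is a norm in $\alpha\in\mathbb R^{m+1}$, so the convergence is uniform over unit vectors.

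By (5), the covariances of $G_\alpha$ and $G'_\alpha$ differ by $O(1/d)$. By Lemma G.3, their mean squared $L^{\bar p}$ norms differ by $O(\log^2d)$. Both fields have mean squared $\mathcal H$-norm $O(d^{m+1})=O(nd)$. So (13) gives $\mathbb E\|G_\alpha\|_\infty^2=\mathbb E\|G'_\alpha\|_\infty^2+o(d)$. The left side has order $d$ by Lemma G.2, and the claim follows. ∎

### F.3 Proof of Corollary 3.5

At $\lambda=0$ we have $g_k=\mu_k/(\mu_k+\rho)$. By (1),
$$V_k\sim\frac{\sigma^2d^k}{k!\,n}\quad(k\le\ell),\qquad V_{\ell+1}\sim\frac{\sigma^2(\ell+1)!\,a_{\ell+1}^2\,n}{\kappa^2d^{\ell+1}}.$$
For $k\le\ell$, we have $\|b_k\|_p^2\lesssim d^{2k}/n^2=o(V_k)$. By Lemma G.1, the rest of $b$ has squared norm $\lesssim(q/d)^{\ell+1}\le q/d=o(qV_{\ell+1})$. Thus $\|b\|_p^2=o(\mathcal V)$, and Theorem 3.1 gives the order.

For $p=\infty$ we also have $V_0=o(\mathcal V)$, so Corollary 3.4 applies. By the uniform convergence in Appendix F.2, $\mathsf E(\xi^\alpha)$ is continuous in $\alpha$. We may therefore drop the degrees below $\ell$ and replace the remaining $V_k$ by their equivalents. ∎

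## Appendix G. Auxiliary lemmas

**Lemma G.1.** *Fix $k\ge0$. If $F\in\mathcal H$ has no component of degree below $k$, then $\|F\|_p\lesssim(q/d)^{k/2}\|F\|_{\mathcal H}$ for all $p\in[2,\infty]$.*

*Proof.* The degrees $k\le j<2k$ are handled by (1) and (6). Suppose then that $F$ has only degrees at least $2k$. The kernel $\Phi_{2k}(t)=\sum_{j\ge2k}a_jt^j$ is positive semidefinite and has eigenvalue $\mu_j$ in each degree $j\ge2k$.

Let $u$ be a bounded function with components $u_j$, and let $p'$ be conjugate to $p$. The Cauchy–Schwarz inequality and Young's inequality for integral operators give
$$\frac{\langle F,u\rangle^2}{\|F\|_{\mathcal H}^2}\le\sum_{j\ge2k}\mu_j\|u_j\|_2^2\le\iint\Phi_{2k}(\langle x,x'\rangle)u(x)u(x')\le\|\Phi_{2k}(t)\|_{p/2}\,\|u\|_{p'}^2 .$$
Since $|\Phi_{2k}(t)|\le\Phi(1)t^{2k}$, we have $\|\Phi_{2k}(t)\|_{p/2}\lesssim(q/d)^k$. Duality finishes the proof. ∎

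**Lemma G.2.** *Fix $k\ge1$, and let $G=\sum_{j=1}^k\alpha_jG_j$ with $|\alpha|=1$. Then $\mathbb E\|G\|_p^2\asymp q$ for $p\in[2,\infty]$. If $p=o(d)$, then $\mathbb E\|G\|_p^2\sim M_p^2$.*

*Proof.* Each $G(x)$ is standard normal, so $(\mathbb E\|G\|_p^p)^{1/p}=M_p\asymp\sqrt p$. By (6), $\|G\|_p$ is an $O(\sqrt{q/d})$-Lipschitz function of $(\zeta_1,\dots,\zeta_k)$. Gaussian concentration gives
$$M_p-C\sqrt{pq/d}\le\mathbb E\|G\|_p\le(\mathbb E\|G\|_p^2)^{1/2}\le M_p .$$
This proves the last claim and the upper bound for $p\le2d$. It also proves the lower bound for $p\le c_0d$, which extends to larger $p$ by monotonicity.

The polynomials of degree at most $kd$ form a rotation-invariant space of dimension at most $2^{(k+1)d}$. On such a space, $\|F\|_\infty^2$ is at most the dimension times $\|F\|_2^2$. Taking $F=G^d$ gives $\|G\|_\infty\le2^{(k+1)/2}\|G\|_{2d}$. This proves the upper bound for $p>2d$. ∎

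**Lemma G.3.** *Let $2\le p<\infty$ and $F\in L^p$. Let $W=\sum_{i\le n}e_iu_i$, where $\|u_i\|_\infty\le B/\sqrt n$. Let $G$ be a centered Gaussian field in a finite-dimensional space of bounded functions. Suppose the covariance functions of $W$ and $G$ differ by at most $\Delta$ everywhere. Then*
$$\big|\mathbb E\|F+W\|_p^2-\mathbb E\|F+G\|_p^2\big|\le Cp\big(\Delta+B^2(p/n)^{1/3}\big),$$
*where $C$ depends only on $\mathbb E|e_1|^3$. If $W$ is instead another such Gaussian field, the bound is $Cp\Delta$.*

*Proof.* For $\theta>0$, set
$$\Omega(y)=(y^2+\theta^2)^{p/2},\qquad J(F)=\Big(\int\Omega(F)\Big)^{2/p}.$$
Then $\|F\|_p^2\le J(F)\le\|F\|_p^2+\theta^2$. For $j\le3$ we have $|\Omega^{(j)}(y)|\le Cp^j(y^2+\theta^2)^{(p-j)/2}$. With $r=J(F)^{1/2}\ge\theta$, Hölder's inequality gives
$$\int|\Omega'(F)|\le Cpr^{p-1},\qquad\int|\Omega''(F)|\le Cp^2r^{p-2},\qquad\int|\Omega'''(F)|\le Cp^3r^{p-2}/\theta .$$
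For $1\le j\le3$, the $j$-th derivative of $y^{2/p}$ is at most $Cp^{-1}y^{2/p-j}$ in absolute value. By the chain rule, for bounded $u$,
$$J''(F)[u,u]=\iint u(x)u(x')\,d\pi_F(x,x'),\qquad |J'''(F)[u,u,u]|\le Cp^2\|u\|_\infty^3/\theta ,$$
where $\pi_F$ is a signed measure of total variation at most $Cp$.

Replace the $e_i$ one at a time by standard normal variables, and call the resulting field $W'$. The first two moments agree. By Taylor's formula,
$$|\mathbb EJ(F+W)-\mathbb EJ(F+W')|\le Cp^2B^3/(\theta\sqrt n).$$

Take $W'$ and $G$ independent, and put $F_t=F+\sqrt t\,W'+\sqrt{1-t}\,G$. Gaussian integration by parts gives
$$\Big|\frac d{dt}\mathbb EJ(F_t)\Big|=\frac12\Big|\mathbb E\iint({\rm Cov}_{W'}-{\rm Cov}_G)\,d\pi_{F_t}\Big|\le Cp\Delta .$$
The total error is at most $\theta^2+Cp^2B^3/(\theta\sqrt n)+Cp\Delta$. Choose $\theta^3=p^2B^3/\sqrt n$. For two Gaussian fields, omit the replacement step and let $\theta\to0$. ∎
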